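# Quantum Proofs of Proximity for Distribution Testing

Claude

*Autonomous unpublished manuscript*

**Abstract**

A distribution tester can save samples by consulting an untrusted prover. For standard hard problems, such as testing support size or distance from uniformity, the non-interactive proofs of Chiesa and Gur are about as long as the domain size $n$, and the short protocols in the literature are interactive. We ask whether a *quantum* proof can take the place of interaction when the samples remain classical.

We show that it can. Every label-invariant property has a non-interactive proof of $\tilde O(n^{2/3})$ qubits that is checked with $\tilde O(n^{2/3})$ samples. For upper bounds on support size and entropy, both costs drop to $\tilde O(\sqrt n)$. The exponent $2/3$ is optimal for label-invariant properties, and the exponent $1/2$ is optimal for support size. We also give a property for which one quantum message is quadratically cheaper than every classical public-coin protocol, with any number of rounds. No larger gap is possible.

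**Keywords:** distribution testing; proofs of proximity; quantum proofs

## 1 Introduction

A distribution tester [BFRSW00] draws independent samples from an unknown distribution $\mathcal D$ over $[n]$. It must accept if $\mathcal D$ has a property $\Pi$, and reject if $\mathcal D$ is $\varepsilon$-far from $\Pi$ in total variation distance. Many basic properties are *label-invariant*, meaning closed under permutations of the domain. Several of them, including bounds on support size and on distance from uniformity, need $\Omega(n/\log n)$ samples [VV11; WY19].

Chiesa and Gur [CG18] added an untrusted prover who knows $\mathcal D$ but does not see the samples. Their MA distribution testers receive a proof string, and their AM distribution testers interact with the prover using public coins. For support size they gave an MA tester with a proof of length $\tilde O(n)$, and, for a gap version, an AM tester of total cost $\tilde O(\sqrt n)$. Later work verified every label-invariant property at cost $\tilde O(\sqrt n)$ with private coins [HR22] and $\tilde O(n^{2/3})$ with public coins [Her24]. Recent extensions treat privacy and multiple provers [DDTZ26; CPSTY26].

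In the support size protocol of [CG18], interaction serves one purpose. The prover describes a small part of the domain, and the tester's coins stop the prover from choosing which part. Measuring a quantum state also produces outcomes that the sender cannot always control. This suggests our question:

*Can a single quantum message do the work of public-coin interaction, for a tester whose samples are classical?*

We call such a tester a *QMA distribution tester*. Its *QMA complexity* is the number $\mathsf p$ of proof qubits plus the number $\mathsf s$ of samples.

Earlier work on quantum proofs of proximity [DGRT22; Woo26] allows quantum access to the input. Closest to us, Jeronimo, Magrafta, Slote, and Wu [JMSW24] study support size given copies of a quantum state. They obtain large savings from proofs that are promised to have a particular form, and show that unrestricted proofs give at most polynomial savings. Our proofs are unrestricted, and we determine the polynomial.

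### 1.1 Quantum proofs for label-invariant properties

Below, $\tilde O$ hides factors polynomial in $\log n$ and $1/\varepsilon$. Our first result matches the costs of both public-coin protocols above, with no interaction.

**Theorem 1.1** (see Section 3)**.**

1. *For every $\sqrt n\le s\le n$, every label-invariant property has a QMA distribution tester with $\tilde O(n^2/s^2)$ proof qubits and $\tilde O(s)$ samples.*
2. *For every $1\le s\le n$ and every $k$, the property of having support size at most $k$ has a QMA distribution tester with $\tilde O(n/s)$ proof qubits and $\tilde O(s)$ samples. The same resources suffice to accept entropy at most $h$ and reject entropy at least $h+\varepsilon$.*

The honest proofs are products of $\lceil\log n\rceil$-qubit states, which the tester measures one at a time before it draws any sample. Soundness holds against arbitrary entangled proofs.

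It is natural to ask whether the second tradeoff extends to all label-invariant properties. It does not. Let $\mathsf s_\Pi$ be the sample complexity of testing $\Pi$ without a proof.

**Theorem 1.2** (see Section 4)**.**

1. *Every QMA distribution tester for a property $\Pi$, with $\mathsf p\ge1$, satisfies $\mathsf p\cdot\mathsf s=\Omega(\mathsf s_\Pi)$.*
2. *Every QMA distribution tester for being $1/5$-close to uniform, with $\varepsilon=1/4$, satisfies $(\mathsf p+\mathsf s)\cdot\mathsf s^2=\Omega(n^2/\log^4n)$.*

Hence, for small constant $\varepsilon$, the QMA complexity of support size at most $n/2$ is $\tilde\Theta(\sqrt n)$, and that of the hardest label-invariant property is $\tilde\Theta(n^{2/3})$. The first item is a version of known results on removing quantum proofs [Aar06; HLM17; JMSW24], and we include its short proof. The second item is our main lower bound.

### 1.2 Quantum proofs versus public-coin interaction

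A quantum proof can also do more than public coins can.

**Theorem 1.3** (informal; see Section 5)**.** *For every $t$ there is a property with QMA complexity $O(t\log t)$ at every constant $\varepsilon$, for which every AM distribution tester with $\varepsilon=1/100$ has complexity $\Omega(t^2)$, regardless of the number of rounds.*

By the first item of Theorem 1.2, this gap is optimal up to logarithmic factors. It also separates QMA testers from MA testers, and it needs no promise on the input.

The property is constructed for this purpose, and its domain has size $2^{O(t^2)}$. On a domain of size polynomial in $t$, the same construction gives the lower bound $\Omega(t^{4/3})$. We do not prove a separation for the properties in Theorem 1.1.

### 1.3 Comparison of classical and quantum proofs

| | No proof | MA | AM | QMA (this work) |
|---|---|---|---|---|
| Support size at most $n/2$ | $\tilde\Theta(n)$ | $\tilde O(n)$ | $\tilde\Theta(\sqrt n)$, gap version | $\tilde\Theta(\sqrt n)$ |
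| Hardest label-invariant property | $\tilde\Theta(n)$ | $\tilde O(n)$ | $\tilde O(n^{2/3})$ | $\tilde\Theta(n^{2/3})$ |

Table 1: Communication plus samples, for small constant $\varepsilon$. The classical entries are from [VV11; CG18; Her24].

### 1.4 Techniques

#### 1.4.1 Upper bounds

To show that the support is small, the prover sends copies of the uniform superposition over its complement. The tester uses some copies to check that they have large overlap with the uniform superposition $|+\rangle$ over $[n]$. It measures the others and checks that the outcomes avoid its samples. A state with large overlap cannot be confined to a small set, so if the support is large, the two lists meet once $\mathsf p\cdot \mathsf s\gg n$. Overlap tests of this kind appear in work on unentangled proofs [CD10] and approximate counting [AKKT20].

We use a weighted form of this uncertainty principle. For a positive polynomial $P$, the state with amplitudes proportional to $1/P(\mathcal D(i))$ certifies a lower bound on $\sum_i1/P(\mathcal D(i))$. Checking it requires estimating only $P$, so its cost is governed by the degree of $P$. Linear polynomials handle support size and entropy. Reciprocals of quadratics are narrow bumps, and lower bounds on all bumps determine $\mathcal D$ approximately, up to relabeling.

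#### 1.4.2 Lower bounds

We perturb the light elements of a distribution as in [Pan08], and hide the resulting collisions behind heavier elements as in [BFRSW00]. A proof might help the tester recognize the heavier elements, so we place them at logarithmically many scales. Matrix concentration shows that a short quantum proof barely helps to distinguish an extra collision at one scale from an extra collision at the next. At the heaviest scale, sampling noise hides it.

#### 1.4.3 Separation

Samples describe random subspaces. In a yes-instance, they tend to be nearly orthogonal to a hidden vector, which a quantum proof encodes in few qubits. This setup comes from the vector-in-subspace problem [Raz99; KR11]. The classical lower bound uses hypercontractivity, following [GKKRW08; KR11].

### 1.5 Organization

Section 2 collects notation and standard inequalities. Sections 3, 4, and 5 prove Theorems 1.1, 1.2, and 1.3. Apart from Definition 3.1, they can be read independently.

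## 2 Preliminaries

**Distributions and states.** We write $d_{\mathsf{TV}}$ for total variation distance. A distribution is $\varepsilon$-far from $\Pi$ if its distance from every member of $\Pi$ is at least $\varepsilon$. For matrices, $\|\cdot\|$ is the operator norm and $\preceq$ is the semidefinite order. On $\mathbb C^n$, set $|+\rangle:=n^{-1/2}\sum_i|i\rangle$ and $F:=I-|+\rangle\langle+|$.

**Poisson sampling.** If we draw $\mathrm{Poi}(m)$ samples from $\mathcal D$, the counts $Y_i$ of the elements are independent, with $Y_i\sim\mathrm{Poi}(m\mathcal D(i))$. Aborting beyond $2m$ samples adds error $e^{-\Omega(m)}$, and we do so implicitly.

**AM distribution testers** [CG18]**.** The tester's messages are fresh random bits. After the interaction it draws its samples and decides. Its complexity is the number of bits exchanged plus the number of samples.

**Inequalities.** We use three standard facts. The first follows by integrating the matrix Hoeffding bound.

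**Fact 2.1** ([Tro12])**.** *Let $X_i$ be independent mean-zero Hermitian operators on $\mathsf p$ qubits, with $X_i^2\preceq A_i^2$ for fixed Hermitian $A_i$. Then*
$$\mathbb E\Big\|\sum_iX_i\Big\|=O\big(\sqrt{\mathsf p+1}\big)\cdot\Big\|\sum_iA_i^2\Big\|^{1/2}.$$

**Fact 2.2.** *Let $X_1,\dots,X_\ell\in[0,b]$ be adapted to a filtration. Set $S:=\sum_jX_j$ and $\bar S:=\sum_j\mathbb E[X_j\mid\text{past}]$. For $0<\delta\le1$ and $\Lambda>0$,*
$$\Pr\big[|S-\bar S|>\delta(\bar S+\Lambda)\big]\le2e^{-\delta^2\Lambda/b}.$$

*Proof.* We have $e^y\le1+y+y^2$ for $|y|\le1$. Taking conditional expectations one step at a time shows that $\exp\big((\pm\delta(S-\bar S)-\delta^2\bar S)/b\big)$ has mean at most $1$. Apply Markov's inequality. □

**Fact 2.3** (hypercontractivity; see [OD14])**.** *Let $x,x'$ be uniform in $\{\pm1\}^d$, where the pairs $(x_i,x_i')$ are independent and $\mathbb E[x_ix_i']=\varrho$. Then $\mathbb E[f(x)f(x')]\le\|f\|_{1+|\varrho|}^2$ for every real function $f$.*

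## 3 Testing distributions using quantum proofs

**Definition 3.1.** *A* QMA distribution tester *for $\Pi$, with proximity parameter $\varepsilon$, assigns to each $x\in[n]^{\mathsf s}$ an operator $0\preceq M_x\preceq I$ on $\mathsf p$ qubits. Given a proof state $\sigma$, it accepts with probability $\mathbb E_{x\sim\mathcal D^{\mathsf s}}\operatorname{Tr}(\sigma M_x)$. We require:*

1. *Completeness: if $\mathcal D\in\Pi$, some $\sigma$ is accepted with probability at least $2/3$.*
2. *Soundness: if $\mathcal D$ is $\varepsilon$-far from $\Pi$, every $\sigma$ is accepted with probability at most $1/3$.*

As in [CG18], running time is unrestricted. A proof may include classical bits, which the tester measures first.

### 3.1 Verifying a rational statistic

A polynomial $P(t)=1+\sum_{j=1}^da_jt^j$ of degree $d\in\{1,2\}$ is *$K$-bounded* if all $|a_j|\le K$ and $P(t)\ge(1+t)^d/K$ for $t\ge0$. For a scale $\tau>0$, define
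$$f:=1-1/P,\qquad \Phi_{P,\tau}(\mathcal D):=\tau\sum_{i\in[n]}f\big(\mathcal D(i)/\tau\big).$$
On $[0,\infty)$ we have $|f(t)|\le K^2\min(t,1)$ and $|f'|,|f''|\le K^{O(1)}$. In particular, $|\Phi_{P,\tau}|\le K^2$.

All testers in this section are built from the following lemma.

**Lemma 3.2.** *Let $K\ge\max(2,\log_2n)$, and let $P$ be $K$-bounded of degree $d$. Let $\tau\ge1/(Kn)$, $|z|\le K^2$, and $n^{1-1/d}\le s\le n$. There is a tester that uses $O((n/s)^d\log n)$ proof qubits and $sK^{O(1)}$ samples such that, with error probability at most $1/K$:*

- *if $\Phi_{P,\tau}(\mathcal D)\le z$, it accepts some proof;*
- *if $\Phi_{P,\tau}(\mathcal D)\ge z+1/K$, it rejects every proof.*

*Proof.* Write $\Phi:=\Phi_{P,\tau}(\mathcal D)$ and $t_i:=\mathcal D(i)/\tau$. The average of the $t_i$ is $\mu:=1/(n\tau)\le K$, and
$$\frac1n\sum_i\frac1{P(t_i)}=1-\mu\Phi.\tag{1}$$
Set $B:=K^{C_1}$, $\delta:=K^{-C_2}$, and $L:=K^{C_3}$. Here $C_1,C_2,C_3$ are absolute constants, each sufficiently large given the previous ones. The exponents hidden in $K^{O(1)}$ below do not depend on them.

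**Large scales.** If $\tau\ge1/(sL)$, no proof is needed. Draw $\mathrm{Poi}(sL^2)$ samples, so that $Y_i\sim\mathrm{Poi}(\alpha t_i)$ with $\alpha=sL^2\tau\ge L$. By Taylor's theorem, the estimator $\tau\sum_if(Y_i/\alpha)$ has bias at most $\|f''\|_\infty/(2\alpha)$. Its variance is at most $\|f'\|_\infty^2/(sL^2)$. By Chebyshev's inequality, comparing it with $z+1/(2K)$ gives the required tester.

**Small scales.** Now suppose $\tau<1/(sL)$, and set
$$\alpha:=sL\tau<1,\qquad\ell:=\lceil(n/s)^d\rceil\le n,\qquad\Lambda:=\ell\mu,\qquad\beta:=1-\mu z.$$
Then
$$\Lambda\ge\Lambda\alpha^d\ge L^d(n\tau)^{d-1}\ge L.\tag{2}$$
If $\beta\le0$, then $\Phi<z$ by (1), and the tester accepts. So assume $0<\beta\le1+K^3$.

**Construction 3.3.** *The proof consists of $\ell$ registers with state space $\mathbb C^n$.*

1. Measure the proof. *For each register in turn, toss a fair coin. On heads, measure $\{F,I-F\}$. On tails, measure in the standard basis. Let $N$ be twice the number of outcomes $F$, and let $w_i$ be twice the number of outcomes $i$.*
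2. Draw samples. *Draw $\mathrm{Poi}(sL)$ samples, with counts $Y_i\sim\mathrm{Poi}(\alpha t_i)$. Compute $\hat T_1:=\sum_iw_iY_i/\alpha$ and, if $d=2$, $\hat T_2:=\sum_iw_iY_i(Y_i-1)/\alpha^2$.*
3. Check ranges. *Reject if some $w_i$ exceeds $B$, or if $N$ or some $\hat T_j$ exceeds $B\Lambda$.*
4. Decide. *Accept if and only if $N+\beta\sum_ja_j\hat T_j\le\big(z+\frac1{4K^2}\big)\Lambda$.*

We first bound the sampling error. Fix measurement outcomes with all $w_i\le B$. Then $\hat T_j$ has mean $T_j:=\sum_iw_it_i^j$. For $Y\sim\mathrm{Poi}(\nu)$ we have $\operatorname{Var}(Y(Y-1))=4\nu^3+2\nu^2$, so
$$\operatorname{Var}\hat T_1\le\frac{BT_1}\alpha,\qquad\operatorname{Var}\hat T_2\le\frac{4\sqrt B\,T_2^{3/2}}\alpha+\frac{2BT_2}{\alpha^2}.$$
By (2), $\operatorname{Var}\hat T_j=O(\sqrt{B/L})\,(T_j+\Lambda)^2$ for $j\le d$. Hence, except with probability $1/(4K)$,
$$|\hat T_j-T_j|\le\delta(T_j+\Lambda)\quad\text{for all }j\le d.\tag{3}$$

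*Completeness.* Suppose $\Phi\le z$. The proof is $|v\rangle^{\otimes\ell}$, where
$$v_i:=\frac1{\sqrt{nZ}\,P(t_i)},\qquad Z:=\frac1n\sum_iP(t_i)^{-2}.$$
Let $A:=1-\mu\Phi\ge\beta$. By (1), $\sum_iv_i^2P(t_i)=A/Z$ and $\langle+|v\rangle^2=A^2/Z$. Therefore
$$\mathbb E\Big[N+\beta\sum_ja_jT_j\Big]=\ell\Big(1-\frac{A^2}Z+\beta\Big(\frac AZ-1\Big)\Big)\le\ell(1-\beta)=z\Lambda.\tag{4}$$

At least half of the $t_i$ are at most $2K$, so $Z\ge K^{-O(1)}$. This has three consequences.

- Each $v_i^2$ is at most $K^{O(1)}/n$.
- Since $F$ annihilates constant vectors, $\langle v|F|v\rangle\le\frac1{nZ}\sum_if(t_i)^2\le K^{O(1)}\mu$.
- For $1\le j\le2d$ we have $t^j/(1+t)^{2d}\le t$, and so $\sum_iv_i^2t_i^j\le K^{O(1)}\mu$.

Since $\ell\le n\le2^K$, the first item, a Chernoff bound, and a union bound give $\max_iw_i\le B$ except with probability $1/(4K)$. By the other two items, $N$ and each $T_j$ have mean and variance at most $K^{O(1)}\Lambda$. By (2), they all lie within $\delta\Lambda$ of their means, except with probability $1/(4K)$.

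Together with (3), this shows that Step 3 passes. By (4), the left side in Step 4 is at most $z\Lambda+\delta K^{O(1)}\Lambda$, so the tester accepts.

*Soundness.* Suppose $\Phi\ge z+1/K$, and let $r_i:=\min\{P(t_i)-1,\,2K\}$. Truncation occurs only when $t_i>1$, which holds for at most $n\mu$ elements. By (1),
$$\bar A:=\frac1n\sum_i\frac1{1+r_i}\le1-\mu\Phi+\frac\mu{2K}\le\beta-\frac\mu{2K}.$$
The Cauchy–Schwarz inequality gives $|+\rangle\langle+|\preceq\bar A\operatorname{diag}(1+r)$. Since $1+r_i\ge1/K$,
$$F+\beta\operatorname{diag}(r)=\mu zI+\beta\operatorname{diag}(1+r)-|+\rangle\langle+|\ \succeq\ \mu\Big(z+\frac1{2K^2}\Big)I.\tag{5}$$

Fix any proof. Let $\sigma_j$ be the state of register $j$ conditioned on the earlier coins and outcomes, and let $\sigma$ be the average of the $\sigma_j$. Thus $\sigma$ is a random density matrix. Write $r=r^+-r^-$ for the positive and negative parts of $r$.

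Apply Fact 2.2 to the three sums $N$, $\sum_iw_ir_i^+$, and $\sum_iw_ir_i^-$. Each register contributes a value in $[0,4K]$ to each sum. The corresponding values of $\bar S$ are $\ell\operatorname{Tr}(\sigma F)$ and $\ell\operatorname{Tr}(\sigma\operatorname{diag}(r^\pm))$. Except with probability $1/(4K)$, each sum is within $\delta(\bar S+\Lambda)$ of its $\bar S$.

Suppose that these three estimates hold, that Step 3 passes, and that (3) holds. Then $T_j\le3B\Lambda$. Since $|r_i|\le K\sum_{j\le d}t_i^j$, the three sums are $O(KB\Lambda)$, and so are the three values of $\bar S$. Every estimation error is therefore $O(\delta KB\Lambda)$. Using $\sum_ja_jT_j\ge\sum_iw_ir_i$ and then (5),
$$\begin{aligned}N+\beta\sum_ja_j\hat T_j&\ge\ell\operatorname{Tr}\big(\sigma(F+\beta\operatorname{diag}(r))\big)-\delta BK^{O(1)}\Lambda\\&\ge\Big(z+\frac1{2K^2}-\delta BK^{O(1)}\Big)\Lambda.\end{aligned}$$
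By the choice of $\delta$, Step 4 rejects. □

We will run several instances of Lemma 3.2 on separate blocks of a proof. Entanglement between blocks does not affect soundness, because the lemma applies to every state of a single block.

### 3.2 Generic upper bound for label-invariant properties

We choose $P$ so that $-\Phi_{P,\tau}$ measures the mass of the elements whose probability is close to $\tau$. Lemma 3.2 certifies only lower bounds on these masses. That suffices, because the total mass is $1$.

Let $0<\gamma<1/10$, and set
$$\eta:=\gamma^3,\qquad\Gamma:=\ln(n/\gamma),\qquad P(t):=\frac{(t-1)^2+\eta^2}{1+\eta^2}.$$
This polynomial is $(16/\eta^2)$-bounded. Let $X_{\mathcal D}:=\ln\mathcal D(i)$ for $i\sim\mathcal D$. Then $X_{\mathcal D}\le0$ and $\Pr[X_{\mathcal D}<-\Gamma]\le\gamma$. Substituting into the definition of $\Phi$ gives
$$G_{\mathcal D}(y):=-\frac\eta\pi\,\Phi_{P,e^y}(\mathcal D)=\mathbb E\,\kappa(X_{\mathcal D}-y),\qquad\kappa(u):=\frac\eta\pi\cdot\frac{2-e^u}{(e^u-1)^2+\eta^2}.$$
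The next proof passes through the relative earthmover distance of [VV11].

**Claim 3.4.** *If $G_{\mathcal D}\ge G_{\mathcal Q}-\gamma$ on $[-\Gamma-1,1]$, then $\mathcal D$ is $O(\gamma\Gamma^2)$-close to a relabeling of $\mathcal Q$.*

*Proof.* On $[-\gamma,\gamma]$ the function $\kappa$ is nonnegative. Its integral there is $1\pm O(\gamma)$, as one sees by substituting $t=e^u$ and comparing with the Cauchy density. Elsewhere, $|\kappa|=O(\eta/\gamma^2)=O(\gamma)$.

For an interval $V\subseteq[-\Gamma,0]$, integrate the hypothesis over $V+[-\gamma,\gamma]$. This gives
$$\Pr[X_{\mathcal Q}\in V]\le\Pr\big[X_{\mathcal D}\in V+[-2\gamma,2\gamma]\big]+O(\gamma\Gamma).$$
Let $C_{\mathcal D},C_{\mathcal Q}$ be the distribution functions of $X_{\mathcal D},X_{\mathcal Q}$. For $y\in[-\Gamma,0]$, take $V=[-\Gamma,y]$ and $V=(y,0]$ to obtain
$$C_{\mathcal D}(y-2\gamma)-O(\gamma\Gamma)\le C_{\mathcal Q}(y)\le C_{\mathcal D}(y+2\gamma)+O(\gamma\Gamma).$$
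Hence $\int_{-\Gamma}^0|C_{\mathcal D}-C_{\mathcal Q}|=O(\gamma\Gamma^2)$. Under the monotone coupling, this integral is the expected distance between $\max(X_{\mathcal D},-\Gamma)$ and $\max(X_{\mathcal Q},-\Gamma)$. It follows that
$$\mathbb E\min\{1,|X_{\mathcal D}-X_{\mathcal Q}|\}=O(\gamma\Gamma^2).$$

Let $u_X$ be the uniform density on $[0,e^X)$, and set
$$N_{\mathcal D}(x):=|\{i:\mathcal D(i)>x\}|=\mathbb E\,u_{X_{\mathcal D}}(x).$$
The $\ell_1$ distance between the sorted probability vectors of $\mathcal D$ and $\mathcal Q$ is
$$\int_0^\infty|N_{\mathcal D}-N_{\mathcal Q}|\le\mathbb E\|u_{X_{\mathcal D}}-u_{X_{\mathcal Q}}\|_1=2\,\mathbb E\big[1-e^{-|X_{\mathcal D}-X_{\mathcal Q}|}\big]=O(\gamma\Gamma^2).\qquad\square$$

*Proof of Item 1 in Theorem 1.1.* Choose $1/\gamma=\operatorname{poly}(\log n,1/\varepsilon)$ so that the distance in Claim 3.4 is less than $\varepsilon$. The function $\kappa$ is $\gamma^{-O(1)}$-Lipschitz. So there is a grid $\mathcal Y\subseteq[-\Gamma-1,1]$ of size $\Gamma\gamma^{-O(1)}$ such that moving to the nearest grid point changes any $G_{\mathcal D}$ by at most $\gamma/4$. Choose an integer $K=\operatorname{poly}(\log n,1/\varepsilon)$ that exceeds $16/\eta^2$, $3|\mathcal Y|$, and $\log_2n$.

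For each $y\in\mathcal Y$, the proof contains a multiple $z_y$ of $1/K$ in $[-K^2,K^2]$, and a proof for Lemma 3.2 that $\Phi_{P,e^y}(\mathcal D)\le z_y$. The tester checks all these proofs. It also checks, without samples, that some $\mathcal Q\in\Pi$ satisfies $z_y\le\Phi_{P,e^y}(\mathcal Q)+1/K$ for all $y\in\mathcal Y$. The costs are as claimed.

- *Completeness.* The prover r up each true value, and $\mathcal Q=\mathcal D$ passes the last check. The total error is at most $|\mathcal Y|/K<1/3$.
- *Soundness.* Let $\mathcal D$ be $\varepsilon$-far from $\Pi$, and suppose that $\mathcal Q$ exists. If $\Phi_{P,e^y}(\mathcal D)<z_y+1/K$ for all $y\in\mathcal Y$, then the hypothesis of Claim 3.4 holds. This is impossible, since $\Pi$ contains every relabeling of $\mathcal Q$. So some instance of Lemma 3.2 rejects with probability at least $1-1/K$. □

### 3.3 Stronger upper bounds for support size and entropy

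*Proof of Item 2 in Theorem 1.1.* We apply Lemma 3.2 with $P(t)=1+t$ and a sufficiently large $K=\operatorname{poly}(\log n,1/\varepsilon)$. The statistic is
$$\Phi_\tau=\tau\sum_i\frac{\mathcal D(i)}{\mathcal D(i)+\tau},$$
which lies in $[0,1]$ and is nondecreasing in $\tau$.

**Support size.** The tester verifies $\Phi_\tau\le k\tau$ for every power of two $\tau\in[\varepsilon^2/(4n),1/k]$. All these claims are true if the support has size at most $k$.

Suppose instead that $\mathcal D$ is $\varepsilon$-far. Then the mass outside its $k$ heaviest elements is at least $\varepsilon$. Let $x$ be the $(k+1)$-st largest probability, so that $\varepsilon/n\le x\le1/k$. For a power of two $\tau\in[\varepsilon x/4,\varepsilon x/2]$,
$$\Phi_\tau-k\tau\ \ge\ \tau\cdot\frac{kx+\varepsilon}{x+\tau}-k\tau\ =\ \frac{\tau(\varepsilon-k\tau)}{x+\tau}\ \ge\ \frac{\varepsilon^2}{12}.$$
This claim is therefore rejected.

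**Entropy.** Measured in nats, the entropy is
$$H(\mathcal D)=\int_0^\infty\Big(\frac{\Phi_\tau}\tau-\frac1{1+\tau}\Big)d\tau.$$
The integrand lies in $[0,\min(n,\tau^{-2})]$, so restricting to $[\varepsilon/(20n),20/\varepsilon]$ loses at most $\varepsilon/10$. On this range, replace $\int\Phi_\tau\,d(\ln\tau)$ by a Riemann sum with mesh at most $\varepsilon/10$. By monotonicity, this adds error at most $\varepsilon/10$.

Up to error $\varepsilon/5$, the entropy is thus a known constant plus a nonnegative combination of $\tilde O(1)$ values $\Phi_\tau$, with total weight $O(\log(n/\varepsilon))$. The prover sends and certifies upper bounds on these values, to precision $1/K$. The tester accepts if all the proofs pass and the resulting bound on the entropy is at most $h+\varepsilon/2$. Completeness and soundness follow from Lemma 3.2. □

## 4 Matching lower bounds

### 4.1 Removing a quantum proof

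The classical argument of [CG18] tries all proofs on the same samples. Here we estimate the whole acceptance operator instead.

*Proof of Item 1 in Theorem 1.2.* The best acceptance probability is $\|M\|$, where $M:=\mathbb E_{x\sim\mathcal D^{\mathsf s}}M_x$. Let $\hat M$ be the average of $M_x$ over $m$ independent batches of $\mathsf s$ samples. By Fact 2.1, $\mathbb E\|\hat M-M\|=O(\sqrt{\mathsf p/m})$. For a suitable $m=O(\mathsf p)$, accepting when $\|\hat M\|\ge1/2$ is a tester for $\Pi$. □

### 4.2 A lower bound for closeness to uniformity

The cheating prover will send an honest proof for a yes-instance, while the samples come from a perturbation of that instance. We turn the perturbation on gradually and bound the derivative of the acceptance probability.

*Proof of Item 2 in Theorem 1.2.* We may assume that $n$ and $\mathsf s$ exceed a large constant and that $\mathsf s\le n/4$. Set
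$$q:=\mathsf p+\mathsf s,\qquad\rho:=2\mathsf s/n,\qquad J:=\max\big\{0,\lfloor\log_2(n/(4q))\rfloor\big\}.$$
Then $\rho2^J\le1/2$ and $2^J\ge n/(8q)$.

**The instances.** Give each element an independent level $j_i\in\{0,\dots,J\}$. Level $j\ge1$ has probability $\omega_j:=2^{-j}/(100\log_2n)$, and level $0$ has the remaining probability $\omega_0\ge0.99$. Let $\lambda_i:=2^{j_i}$, and let $\mathcal D_\lambda$ be the distribution proportional to $\lambda$.

Since $\mathbb E\sum_i(\lambda_i-1)\le n/100$, we have $\sum_i\lambda_i\le1.2n$ with probability at least $0.95$. In that case $\mathcal D_\lambda$ is $1/6$-close to uniform. Let $\sigma_\lambda$ be an honest proof whenever $\mathcal D_\lambda$ has the property, and an arbitrary state otherwise.

For $\theta\in[0,1]$, obtain $\lambda'$ from $\lambda$ as follows. Independently for each level-$0$ element, with probability $\theta$, replace its value by a uniform element of $\{0,2\}$. Then draw independent counts $Y_i\sim\mathrm{Poi}(\rho\lambda_i')$.

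Order the resulting multiset randomly and give its first $\mathsf s$ elements to the tester, rejecting if there are too few. Let $M_Y$ be the acceptance operator averaged over the ordering, and set
$$a(\theta):=\mathbb E\operatorname{Tr}(\sigma_\lambda M_Y).$$

Completeness gives $a(0)\ge2/3-0.06$. When $\theta=1$, with probability $1-o(1)$ the vector $\lambda'$ is nonzero and has support at most $0.51n$. Its normalization is then $0.49$-far from uniform, and hence $1/4$-far from the property. Soundness gives $a(1)\le1/3+0.02$. Thus $a(0)-a(1)\ge1/4$.

**The derivative.** The count of a level-$0$ element has law $\mathrm{Poi}(\rho)+\theta\nu_0$, for the signed measure
$$\nu_0:=\tfrac12\mathrm{Poi}(0)+\tfrac12\mathrm{Poi}(2\rho)-\mathrm{Poi}(\rho).$$
Let $\nu$ be obtained from $\nu_0$ by moving its mass on $\{3,4,\dots\}$ to $2$. Expanding the Poisson probabilities gives
$$\sum_{y=0}^2\nu(y)=0,\qquad|\nu(y)|=O(\rho^2),\qquad\|\nu-\nu_0\|_1=O(\rho^3).$$

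Fix $\theta$, and let $Y^{i\gets y}$ denote $Y$ with its $i$-th entry replaced by $y$. Define
$$A_i:=\sum_{y=0}^2\nu(y)M_{Y^{i\gets y}},\qquad S_j:=\frac1{\omega_j}\sum_i\mathbb E\big[\mathbf 1[j_i=j]\operatorname{Tr}(\sigma_\lambda A_i)\big].$$
The operator $A_i$ does not depend on $Y_i$. By the product rule,
$$a'(\theta)=\omega_0S_0+O(n\rho^3).\tag{6}$$
We bound $S_0$ by comparing consecutive levels.

**Claim 4.1.** *For $0\le j<J$, we have $|S_j-S_{j+1}|=O(\rho\sqrt q\log n)$.*

*Proof.* Let $W$ be the set of elements of level $j$ or $j+1$, and let $\alpha:=\rho2^j\le1/2$. For $i\in W$, generate $Y_i$ in two steps:
$$Z_i\sim\mathrm{Poi}(\lambda_i'/2^j),\qquad Y_i\sim\mathrm{Bin}(Z_i,\alpha).$$
Let $\mathcal G$ consist of $W$, the values $Z_i$ for $i\in W$, and the levels and counts outside $W$. Given $\mathcal G$, the levels in $W$ are independent of one another. The counts in $W$ are also independent of one another, and they are independent of the levels.

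For $h\in\{j,j+1\}$, let $\pi_h:=\Pr[j_i=h,\,Z_i=2]$. The distributions $\mathrm{Poi}(1)$ and $\mathrm{Poi}(2)$ give $2$ probability at least $1/8$ and $1/4$ respectively, so $\pi_h\ge\omega_h/8$. Let $W_2:=\{i\in W:Z_i=2\}$, and for $i\in W_2$ set
$$\xi_i:=\frac{\mathbf 1[j_i=j]}{\pi_j}-\frac{\mathbf 1[j_i=j+1]}{\pi_{j+1}},\qquad B_i:=\mathbb E[A_i\mid\mathcal G].$$
Given $\mathcal G$, the $\xi_i$ are independent, have mean zero, and satisfy $|\xi_i|\le8/\omega_{j+1}$.

Given $\lambda$, the variable $Z_i$ is independent of $A_i$. We may therefore restrict each term of $S_h$ to the event $Z_i=2$, replacing $\omega_h$ by $\pi_h$. Averaging over the counts given $\mathcal G$ and $\lambda$ then gives
$$S_j-S_{j+1}=\mathbb E\operatorname{Tr}\Big(\sigma_\lambda\sum_{i\in W_2}\xi_iB_i\Big).\tag{7}$$

For $y\in\{0,1,2\}$, let $g(y):=\nu(y)/\Pr[\mathrm{Bin}(2,\alpha)=y]$. Each denominator is at least $\alpha^2$. Given $\mathcal G$, the variables $g(Y_i)$ for $i\in W_2$ are independent, with mean zero and common variance
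$$v=O(\rho^4/\alpha^2)=O(\rho^24^{-j}).$$
Moreover, $B_i=\mathbb E[g(Y_i)M_Y\mid\mathcal G]$. For every unit vector $\psi$, Bessel's inequality gives
$$\sum_{i\in W_2}\|B_i\psi\|^2\le v\cdot\mathbb E\big[\|M_Y\psi\|^2\mid\mathcal G\big]\le v.$$
Thus $\|\sum_iB_i^2\|\le v$. Bound the trace in (7) by the operator norm, and apply Fact 2.1 conditionally on $\mathcal G$:
$$|S_j-S_{j+1}|=O\big(\sqrt{qv}/\omega_{j+1}\big)=O(\rho\sqrt q\log n).\qquad\square$$

**Claim 4.2.** *We have $|S_J|=O(\rho\sqrt{q\log n})$.*

*Proof.* Condition on $\lambda$. The count of a level-$J$ element takes each value in $\{0,1,2\}$ with probability $\Omega(\rho^24^J)$. Let $g(y)$ be $\nu(y)$ divided by that probability, and let $g(y):=0$ for $y\ge3$. Then
$$\sum_{i:j_i=J}\mathbb E[\operatorname{Tr}(\sigma_\lambda A_i)\mid\lambda]=\mathbb E\Big[\operatorname{Tr}(\sigma_\lambda M_Y)\sum_{i:j_i=J}g(Y_i)\ \Big|\ \lambda\Big].$$
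The trace lies in $[0,1]$. The $g(Y_i)$ are independent, with mean zero and variance $O(\rho^24^{-J})$, and their expected number is $n\omega_J$. By Cauchy–Schwarz,
$$|S_J|=O\big(\rho2^{-J}\sqrt{n/\omega_J}\big).$$
Now use $\omega_J=\Omega(2^{-J}/\log n)$ and $2^J\ge n/(8q)$. □

The two claims give $|S_0|=O(\rho\sqrt q\log^2n)$ for every $\theta$. Integrating (6) and using $\mathsf s\le q$,
$$\frac14\le O\Big(\frac{\mathsf s\sqrt q\log^2n}n+\frac{\mathsf s^2q}{n^2}\Big).$$
Hence $q\,\mathsf s^2=\Omega(n^2/\log^4n)$. □

## 5 A quadratic separation between QMA and AM distribution testers

Theorem 1.3 is the case $m=t^2$ of the following statement. The case $m=1$ gives a domain of polynomial size.

**Theorem 5.1.** *For all integers $t\ge2$ and $1\le m\le t^2$, there is a property $\Pi$ over a domain of size $2^{O(m)}t^{O(1)}$ such that:*

1. *for every $\varepsilon$, it has a QMA distribution tester with $O(t\log t/\varepsilon^2)$ proof qubits and $O(t/\varepsilon^3)$ samples;*
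2. *for $\varepsilon=1/100$, every AM distribution tester for it has complexity $\Omega(t^{4/3}m^{1/3})$.*

### 5.1 The property

Set $\alpha:=1/(100t^2)$ and $d:=m/\alpha$. For $x\in\{\pm1\}^d$, let $u_x:=x/\sqrt d$. We need a finite family of subspaces that behaves like a uniformly random subspace.

**Claim 5.2.** *For some $n=2^{O(m)}t^{O(1)}$, there are orthogonal projectors $P_1,\dots,P_n$ on $\mathbb C^d$ and distributions $\mathcal D_x$ over $[n]$ with the following properties, where $\mathcal U$ is uniform on $[n]$.*

1. *$\mathbb E_{\mathcal U}P_i\succeq0.9\alpha I$ and $\mathbb E_{\mathcal U}[P_i\otimes P_i]\preceq3\alpha^2I$.*
2. *$\mathbb E_{\mathcal D_x}\|P_iu_x\|^2\le\alpha/10$ for every $x$.*
3. *$\sum_i\mathcal D_x(i)\mathcal D_{x'}(i)/\mathcal U(i)\le(1+d^{-2})\exp(4m\langle u_x,u_{x'}\rangle^2)$ for all $x,x'$.*

*Proof.* Let $Y$ consist of $m$ independent standard complex Gaussian vectors in $\mathbb C^d$, and let $P$ project onto their span. By unitary invariance, $\mathbb EP=\alpha I$. Likewise, $\mathbb E[P\otimes P]$ has eigenvalues $\frac{m(m\pm1)}{d(d\pm1)}\le2\alpha^2$ on the symmetric and antisymmetric subspaces.

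Now multiply the $u_x$-component of each vector by $1/10$. The new law of $Y$ has a density $L_x\le100^m$ relative to the old one. Let $b:=\|Pu_x\|^2$ before the change. The change divides the ratio $b/(1-b)$ by $100$. Treating $b\le1/2$ and $b>1/2$ separately, the new value of $\|Pu_x\|^2$ is at most $b/50+4b^2$. Therefore
$$\mathbb E\big[L_x\|Pu_x\|^2\big]\le\alpha/50+8\alpha^2\le\alpha/25.$$

Each modified vector has covariance $\Sigma_x=I-0.99\,u_xu_x^*$. Writing $r:=\langle u_x,u_{x'}\rangle$, a Gaussian integral gives
$$\mathbb E[L_xL_{x'}]=\det\big(I-(I-\Sigma_x)(I-\Sigma_{x'})\big)^{-m}=(1-0.99^2r^2)^{-m}\le e^{4mr^2}.$$

Draw $n$ independent copies $Y^{(i)}$ of $Y$. Let $P_i$ be their projectors, and let $\mathcal D_x(i)$ be proportional to $L_x(Y^{(i)})$. Consider the functions $L_x$, $L_xL_{x'}$, $L_x\|Pu_x\|^2$, and the entries of $P$ and $P\otimes P$. There are $2^{O(d)}$ of them, each bounded by $100^{2m}$. By Hoeffding's inequality and a union bound, for $n=2^{O(m)}d^{O(1)}$ there is an outcome in which all their empirical averages are within $d^{-10}$ of their means. Since $\alpha\ge1/d$, all three items follow. □

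Add a domain element $0$ with $P_0:=0$. On $(\mathbb C^d)^{\otimes t}$, define the projectors $R_i:=I-(I-P_i)^{\otimes t}$. Let $H(\mathcal D):=\sum_i\mathcal D(i)R_i$, and let $h(\mathcal D)$ be its least eigenvalue. The property is
$$\Pi:=\{\mathcal D:h(\mathcal D)\le\theta\},\qquad\theta:=\frac{t\alpha}{10}=\frac1{1000t}.$$

**Claim 5.3.** *Every $\mathcal D_x$ is in $\Pi$, and $\mathcal U$ is $1/100$-far from $\Pi$.*

*Proof.* Let $P_i^{(j)}$ denote $P_i$ acting on register $j$. For fixed $i$ these projectors commute, so inclusion–exclusion gives
$$\sum_jP_i^{(j)}-\sum_{j<j'}P_i^{(j)}P_i^{(j')}\preceq R_i\preceq\sum_jP_i^{(j)}.$$
Evaluating the upper bound on $u_x^{\otimes t}$ shows that $\mathcal D_x\in\Pi$. The lower bound gives
$$H(\mathcal U)\succeq(0.9\,t\alpha-1.5\,t^2\alpha^2)I\succeq0.89\,t\alpha I.$$

Suppose that $d_{\mathsf{TV}}(\mathcal D,\mathcal U)\le1/100$. The measure $\mathcal B:=\max(\mathcal U-\mathcal D,0)$ has mass at most $1/100$ and satisfies $\mathcal B\le\mathcal U$. For every unit vector $v$, Cauchy–Schwarz gives
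$$\sum_i\mathcal B(i)\|P_iv\|^2\le\sqrt{3\alpha^2/100}\le0.18\,\alpha.$$
Hence $H(\mathcal D)\succeq H(\mathcal U)-H(\mathcal B)\succeq0.7\,t\alpha I$, and $\mathcal D\notin\Pi$. □

### 5.2 Upper bound via a quantum proof

The tester reuses a single state for many samples, measuring it weakly each time.

*Proof of Item 1 in Theorem 5.1.* Set $\delta:=\varepsilon/10$ and $k:=\lceil1/(\delta\theta)\rceil$. A *trial* takes a state on $(\mathbb C^d)^{\otimes t}$ and $k$ samples. For each sample $i$ in turn, it applies a two-outcome measurement whose "continue" outcome has Kraus operator $I-\delta R_i$. The trial succeeds if every outcome is "continue". Let $c_0:=(1-\delta\theta)^{2k}\in[0.13,0.14]$.

- *Completeness.* Let $\mathcal D\in\Pi$, and let $\psi$ be a unit eigenvector of $H(\mathcal D)$ with eigenvalue $h(\mathcal D)$. By Jensen's inequality, the success probability is
$$\mathbb E\|(I-\delta R_{i_k})\cdots(I-\delta R_{i_1})\psi\|^2\ge\|(I-\delta H(\mathcal D))^k\psi\|^2\ge c_0.$$
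- *Soundness.* Let $\mathcal D$ be $\varepsilon$-far from $\Pi$. Mixing in the element $0$ with weight $\varepsilon/2$ leaves it outside $\Pi$, so $(1-\varepsilon/2)\,h(\mathcal D)>\theta$. Whatever the current state, a fresh sample stops the trial with probability at least
$$(2\delta-\delta^2)\,h(\mathcal D)\ge2\delta\theta(1+0.4\varepsilon).$$
By Bernoulli's inequality, the success probability is at most $c_0^{1+0.4\varepsilon}=c_0-\Omega(\varepsilon)$.

Run $O(1/\varepsilon^2)$ trials on separate blocks of the proof, and compare the fraction of successes with the midpoint of the two bounds. The soundness bound holds conditionally on all earlier trials, so Azuma's inequality completes the proof. □

### 5.3 Lower bound on public-coin interaction

On input $\mathcal U$, the cheating prover picks a uniform $x$ and follows the honest strategy for $\mathcal D_x$. We show that a short transcript says too little about $x$ for the tester to notice.

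*Proof of Item 2 in Theorem 5.1.* Consider an AM tester with communication $\mathsf c$ and $\mathsf s$ samples. We may assume that $\mathsf s\le d$ and that the honest strategies are deterministic.

Fix all the public coins. The transcript is then a function of $x$, and it partitions $\{\pm1\}^d$ into at most $2^{\mathsf c}$ classes. With probability at least $0.99$, the class $A$ containing $x$ has density at least $e^{-b}$, where $b:=\mathsf c\ln2+\ln100$.

Given this transcript, the samples have law $\mathcal M:=\mathbb E_{x\in A}\mathcal D_x^{\mathsf s}$ in the honest execution and law $\mathcal U^{\mathsf s}$ in the cheating execution. Set $N:=4m\mathsf s$. By Claim 5.2,
$$1+\chi^2(\mathcal M\,\|\,\mathcal U^{\mathsf s})\le e^{1/d}\,\mathbb E_{x,x'\in A}\exp\big(N\langle x,x'\rangle^2/d^2\big).$$

For real $y$, we have $e^{y\langle x,x'\rangle}=(\cosh y)^d\prod_i(1+x_ix_i'\tanh y)$. Applying Fact 2.3 to the indicator of $A$, normalized to have mean $1$, gives
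$$\mathbb E_{x,x'\in A}\,e^{y\langle x,x'\rangle}\le\exp\big(dy^2/2+2b|y|\big).$$
Take $y=g\sqrt{2N}/d$ and average over a standard real Gaussian $g$. This yields
$$1+\chi^2(\mathcal M\,\|\,\mathcal U^{\mathsf s})\le e^{1/d}\,\mathbb E_g\exp\Big(\frac Nd\,g^2+\frac{2b\sqrt{2N}}d\,|g|\Big).$$

Recall that $d\ge400$. If $N/d$ and $b\sqrt N/d$ are both below a sufficiently small constant, then $\chi^2\le0.04$, and so $d_{\mathsf{TV}}(\mathcal M,\mathcal U^{\mathsf s})\le0.1$. The cheating prover then succeeds with probability at least $2/3-0.11>1/3$. By Claim 5.3, this violates soundness.

Hence either $\mathsf s=\Omega(t^2)$ or $(\mathsf c+1)\sqrt{\mathsf s}=\Omega(t^2\sqrt m)$. Since $m\le t^2$, both cases give $\mathsf c+\mathsf s=\Omega(t^{4/3}m^{1/3})$. □
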